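# The Optimal Use of Public Data in Private Query Release

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how accurately a given class of counting queries can be released from $n$ private and $m$ public samples. Bassily, Cheu, Moran, Nikolov, Ullman and Wu bounded the two sample sizes by the VC-dimension and dual VC-dimension. They also showed that, for decision stumps under approximate privacy, combining the two kinds of data gains almost nothing.

We determine the whole trade-off, class by class, under both pure and approximate differential privacy. It is given by one geometric formula, which is a lower bound up to an absolute constant. For average error the formula is attained up to $\mathrm{polylog}(n/\delta)$. For worst-case error we lose a further factor polylogarithmic in the number of queries. For infinite classes we instead lose a polynomial in the VC-dimension and add a term $1/m$.

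The formula shows that the two samples together can be polynomially better than either one alone. Under pure privacy this happens even for $p$ decision stumps, whose error is $\tilde\Theta(\sqrt{p/(\varepsilon nm)})$ over a wide range. Our main algorithmic tool uses public data to run the Gaussian mechanism with *pure* privacy, at a cost that does not depend on the dimension.

## 1 Introduction

Releasing many statistics of a sensitive data set is a basic task of differential privacy. There is a class $\mathcal H$ of queries $h:\mathcal X\to\{\pm1\}$ and an unknown distribution $\mathbf D$ over $\mathcal X$. From a sample, an $(\varepsilon,\delta)$-private algorithm must estimate every mean $\mathbf D(h)=\mathbb E_{x\sim \mathbf D}\,h(x)$.

Often some records need no protection. Bassily et al. [BCM+20] modeled this as *Public-data-Assisted Private (PAP)* query release. The algorithm receives $n$ private and $m$ public samples from $\mathbf D$, and it must protect only the former. For VC-dimension $d$ and dual VC-dimension $p$, they obtained error $\alpha$ with $m\approx d/\alpha$ and $n\approx\sqrt p\,d^{3/2}/\alpha^2$. For decision stumps they proved that either $n\gtrsim\sqrt p/\alpha$ or $m\gtrsim1/\alpha^2$.

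Their algorithm uses the public sample only to discretize $\mathcal H$, and their lower bound exhibits a class for which it can do no more. This leaves open the question faced by a curator with a specific workload. What error is achievable for *this* class with *these* sample sizes, and how should the public sample be used? We answer this question.

### 1.1 Our results

Take a finite set $Q\subseteq\mathcal H$ of $k$ queries and a finite set $T\subseteq\mathcal X$. The answers to $Q$ that distributions on $T$ can produce form a polytope $K_{Q,T}\subseteq[-1,1]^Q$. Put
$$v=\tfrac12\operatorname{vol}(K_{Q,T})^{1/k},\qquad \ell=\ln(e|T|).$$
Our formula is
$$\Lambda=\sup_{Q,T}\ v\cdot\min\left\{1,\ \frac{k}{\varepsilon n\sqrt{1+\omega\ell}},\ \sqrt{\frac{k}{m\ell}}\right\},
\qquad
\omega=\begin{cases}1&\text{if }\delta>0,\\ \min\{1,\frac m{\varepsilon n}\}&\text{if }\delta=0.\end{cases}\tag{1}$$
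We assume $1\le m\le n$, $1/n\le\varepsilon\le1$ and $\delta\le n^{-2}$. Inside logarithms, $\delta=0$ is read as $1$.

1. **The optimal error of each class** (Theorems 4.1 and 5.1). Every PAP algorithm has error $\Omega(\Lambda+n^{-1/2})$, even on average over the queries. This bound is attained:
   - for average error and every class, up to $\mathrm{polylog}(n/\delta)$;
   - for worst-case error and every finite class, up to $\mathrm{polylog}(|\mathcal H|n/\delta)$;
   - for worst-case error and every VC class, after adding $1/m$, up to $\mathrm{poly}(d,\log(n/\delta))$.

   None of these factors involves $|\mathcal X|$ or $p$. The term $1/m$ is necessary for every infinite class when $\delta=0$ (Proposition 5.4). For small $\varepsilon$ and negligible $\delta$, it is necessary whenever the Littlestone dimension is infinite [BCM+20].

2. **A pure Gaussian mechanism** (Theorem 3.1). For data in a Euclidean unit ball of any dimension, there is a pure PAP algorithm whose output is close in total variation to the sample mean plus Gaussian noise. The noise has standard deviation $\tilde O(1/\sqrt{\varepsilon n\min\{\varepsilon n,m\}})$ in each direction.

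3. **When public data helps** (Section 6). For a finite class, public data is essentially useless until $m\approx\varepsilon n/\sqrt p$ when $\delta>0$, and until $m\approx\varepsilon n/p$ when $\delta=0$. Beyond these points the gain can be polynomial, even at $\varepsilon=1$:

| Class and parameters | Private data alone | Public data alone | Both |
|---|---|---|---|
| Stumps, $\delta=0$, $p=n^{3/4}$, $m=n^{1/2}$ | $\Omega(n^{-1/4})$ | $\Omega(n^{-1/4})$ | $\tilde\Theta(n^{-3/8})$ |
| $n$ attributes within halfplanes, $\delta>0$, $m=n^{3/4}$ | $\tilde\Omega(n^{-3/8})$ | $\Omega(n^{-3/8})$ | $\tilde\Theta(n^{-7/16})$ |

Our algorithms are not computationally efficient, and we do not optimize the exponents of the lost factors. For $\delta>0$ and infinite classes of finite Littlestone dimension, the worst-case error is determined only when $1/m$ is not the dominant term.

### 1.2 Techniques

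**The pure Gaussian mechanism:** We write the Gaussian energy as a maximum over a dual variable $\theta$, and clip each private record's inner product with $\theta$. This gives pure privacy, but clipping may distort the distribution. We therefore allow only those $\theta$ that have small inner product with every *public* record. A margin bound then shows that the clipping almost never matters.

**Upper bound:** A small value of $\Lambda$ forbids large cubes in the polytopes $K_{Q,T}$. From this we split the queries into a few pieces, each of low dimension or of small norm. Gaussian noise handles the first kind. The second kind is estimated with relative error, from whichever sample is better at that scale. Every estimate comes with a confidence interval, so we can recognize the well-answered queries and recurse on the rest.

**Lower bound:** We tilt the uniform distribution on $T$ by an entropy-regularized projection of a Gaussian vector. The resulting family has bounded Fisher information whatever the shape of $K_{Q,T}$. Tracing on this family gives the bound for $\delta>0$. Hiding the family in a small mixture component gives the bound for $\delta=0$.

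### 1.3 Other related work

The closest work is [BCM+20], which builds on semi-private learning [BNS13, ABM19]. Lowy et al. [LLHR24] and Ullah et al. [UMB+24] studied Euclidean mean estimation and convex optimization with public data. Under approximate privacy they found the naive baselines to be nearly minimax optimal. Bounding the public and private parts of a tracing statistic separately comes from this line of work.

Class-by-class bounds without public data began with the volume bound of Hardt and Talwar [HT10] and the discrepancy bounds of [MN12, NTZ13, Nik15]. For small data sets, the latter concern average error and lose powers of $\log|\mathcal X|$. Those losses would hide the $\sqrt p$ effects studied here. Chaining was applied to query release in [BBNS19].

Tracing is due to [BUV14, DSSUV15], and its extension to scores and exponential families to [KMS22, CWZ23, LT25]. In particular, Lyu and Talwar [LT25] tilt a general point set and bound the tilted covariance separately in each application. Our regularization removes that step. Lemma 4.3 is in the spirit of the geometric lemma of Milman and Szarek [MS00].

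We use the relative-error mechanism of Ghazi et al. [GGK+25]. We also need a pure analogue, which we prove for completeness. Its additive-error form is due to Fitzsimons [Fit26]; see also [Zou26].

## 2 Preliminaries

We write $N=\varepsilon n$. The letters $c,C$ denote positive absolute constants, and $g$ is a standard Gaussian vector. For $Q\subseteq\mathcal H$ let $\phi_Q(x)=(h(x))_{h\in Q}$, so that $K_{Q,T}=\operatorname{conv}\phi_Q(T)$. Except in Section 5, $\mathbb R^Q$ carries the normalized norm $|y|^2=\frac1{|Q|}\sum_h y_h^2$.

### 2.1 Tools from learning theory and convex geometry

The Gaussian width of a set is $\mathrm{gw}(Y)=\mathbb E\sup_{y\in Y}\langle g,y\rangle$. The volume radius of a convex body $K\subseteq\mathbb R^j$ is $\mathrm{vr}(K)=(\operatorname{vol}K/\operatorname{vol}B)^{1/j}$, where $B$ is the unit ball. We use the following standard facts [Pis89, Sch14].

- A set of $s$ vectors of norm at most $R$ has width at most $R\sqrt{2\ln s}$.
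- (Sudakov) $Y$ can be partitioned into at most $\exp(C\,\mathrm{gw}(Y)^2/r^2)$ parts of diameter at most $r$.
- (Sudakov–Fernique) If linear maps satisfy $|Ay|\le|A'y|$ for all $y$, then $\mathrm{gw}(AY)\le \mathrm{gw}(A'Y)$.
- (Urysohn) $\mathrm{gw}(K)\ge\mathrm{vr}(K)\sqrt{2j/\pi}$.
- (Steiner–Kubota) $\mathrm{vr}(K+tB)^j=\sum_{i=0}^j\binom ji t^{j-i}\,\mathbb E\,\mathrm{vr}(P_iK)^i$, where $P_i$ is a uniformly random orthogonal projection of rank $i$.

**Fact 2.1** ([MV03]). *There are constants $c_1\le1\le C_1$ such that the following holds. Let $K\subseteq[-1,1]^Q$ be compact and convex, and let $0<t<1$. Suppose no projection of $K$ onto more than $j$ coordinates contains an axis-parallel cube of side $2c_1t$. Then $K$ is covered by $(2/t)^{C_1j}$ balls of radius $t$.*

The theorem in [MV03] is stated for fat-shattering. For a convex set, the separation theorem shows that shattering a set of coordinates implies containing a cube on them.

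**Fact 2.2** (Pisier's inequality, [Pis89, Ch. 2]). *Let $\|\cdot\|$ be a norm on a $q$-dimensional Euclidean space, and let $f$ be a square-integrable map from that space to itself. Then $A=\mathbb E[f(g)g^\top]$ satisfies*
$$(\mathbb E\|Ag\|^2)^{1/2}\le C\ln(eq)\,(\mathbb E\|f(g)\|^2)^{1/2}.$$

The next claim is the perceptron argument.

**Claim 2.3.** *Let $U$ be a set of vectors of norm at most $1$, and let $\vartheta>0$. For every $\xi$ there is $\xi'=\vartheta(\pm u_1\pm\dots\pm u_s)$, with $u_i\in U$ and $s\le|\xi|^2/\vartheta^2$, such that $|\langle\xi-\xi',u\rangle|\le\vartheta$ for all $u\in U$.*

*Proof.* Start with $\xi'=0$. While some $u$ violates the bound, add $\pm\vartheta u$ to $\xi'$. Each step lowers $|\xi-\xi'|^2$ by more than $\vartheta^2$. ∎

**Lemma 2.4** ([ABM19]). *Let $\tilde{\mathcal H}\subseteq\mathcal H$ contain one representative for each labeling that $\mathcal H$ gives to $m$ samples from $\mathbf D$. Then $|\tilde{\mathcal H}|\le(m+1)^d$. With probability $1-\beta$, every $h\in\mathcal H$ differs from its representative on a set of mass $O((d\ln(em)+\ln(1/\beta))/m)$.*

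### 2.2 Tools from differential privacy

An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-private if $\Pr[\mathcal A(\vec x)\in S]\le e^\varepsilon\Pr[\mathcal A(\vec x\,')\in S]+\delta$ for every event $S$, whenever $\vec x$ and $\vec x\,'$ differ in one record. The case $\delta=0$ is *pure* privacy.

We use basic composition and two standard mechanisms. Sampling with density proportional to $e^{-H}$ is $(\varepsilon,0)$-private if one record changes $H$ by at most $\varepsilon/2$. For $\delta>0$, a mean of vectors in the unit ball can be released by adding $\mathcal N(0,\tau^2I)$ with $\tau=C\sqrt{\ln(2/\delta)}/N$.

**Lemma 2.5** ([GGK+25, Theorem 3.1]). *Let $\mathcal F$ be a family of subsets of a domain of size at most $e^\ell$, and let $c(S)$ be the fraction of records in $S$. For $\delta>0$ and $0<\zeta<1/2$, there is an $(\varepsilon,\delta)$-private algorithm that, with probability $1-\beta$, estimates $c(S)$ for every $S\in\mathcal F$ within*
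$$\zeta\,c(S)+\frac{\sqrt\ell}{\zeta N}\cdot\mathrm{polylog}\Big(\frac{n\ell|\mathcal F|}{\zeta\varepsilon\delta\beta}\Big).$$

### 2.3 The model: PAP query release

An $(\varepsilon,\delta)$ *PAP algorithm* maps $\vec x\in\mathcal X^n$ and $\vec w\in\mathcal X^m$ to $G\in[-1,1]^{\mathcal H}$, and is $(\varepsilon,\delta)$-private in $\vec x$ for each fixed $\vec w$. With both samples drawn i.i.d. from $\mathbf D$, define
$$\mathrm{opt}=\inf_{\mathcal A}\sup_{\mathbf D}\Big(\mathbb E\sup_{h\in\mathcal H}|G(h)-\mathbf D(h)|^2\Big)^{1/2},$$
$$\mathrm{opt}^{\rm avg}=\sup_\nu\inf_{\mathcal A}\sup_{\mathbf D}\Big(\mathbb E\,\mathbb E_{h\sim\nu}|G(h)-\mathbf D(h)|^2\Big)^{1/2}.$$
Here $\nu$ ranges over finitely supported distributions on $\mathcal H$. Clearly $\mathrm{opt}^{\rm avg}\le\mathrm{opt}$. An algorithm that has error $\alpha$ with probability $1-\beta$ shows that $\mathrm{opt}\le\alpha+2\sqrt\beta$. We assume that $\mathcal H$ contains a nonconstant query.

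## 3 A Pure PAP Gaussian Mechanism

In this section the private records $y_1,\dots,y_n$ lie in the unit ball of a $k$-dimensional Euclidean space, and $\bar y$ is their mean.

> **Algorithm 1: Anchored Gaussian mechanism**
>
> **Input:** Private records $y_1,\dots,y_n$; a finite public set $W$ of *anchors* in the unit ball; a parameter $A>0$.
>
> 1. Let $\kappa=\varepsilon/(16A)$ and $\Theta=\{\theta:|\langle\theta,w\rangle|\le A\text{ for all }w\in W\}$.
> 2. With $\mathrm{clip}$ denoting truncation to $[-4A,4A]$, let
> $$H(z)=\max_{\theta\in\Theta}\Big\{\langle\theta,z\rangle-\tfrac12|\theta|^2-\kappa\sum_{i}\mathrm{clip}(\langle\theta,y_i\rangle)\Big\}.$$
> 3. Draw $z$ with density proportional to $e^{-H(z)}$, and return $z/(\kappa n)$.

**Theorem 3.1** (Pure Gaussian mechanism). *Algorithm 1 is $(\varepsilon,0)$-private for every $W$ and $A$. Let $0<\beta<1$. In each case below, for a suitable $A$, its output is within total variation distance $\beta$ of $\mathcal N(\bar y,\tau^2I)$.*

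*(a) The anchors are $m\le n$ public samples, and all $n+m$ samples are i.i.d. Then the guarantee holds with probability $1-\beta$ over the samples, with*
$$\tau=32\sqrt{\frac{\ln(8n/\beta)}{N\min\{N,m\}}}.$$
*With no public samples, the bound for $m=1$ still holds.*

*(b) The records come from a known set of at most $e^\ell$ vectors, which serve as the anchors. Then the guarantee holds for every data set, with $\tau=32\sqrt{\ell+\ln(4/\beta)}/N$.*

The proof rests on the following deterministic lemma.

**Lemma 3.2.** *Let $U=\pm(W\cup\{y_1,\dots,y_n\})$. Suppose that every $\xi$ with $|\langle\xi,w\rangle|\le2A$ for all $w\in W$ satisfies*
$$\kappa\sum_i\big(|\langle\xi,y_i\rangle|-3A\big)_+\le\tfrac12|\xi|^2.\tag{2}$$
*Then $z-\kappa n\bar y$ is within total variation distance $2|U|e^{-A^2/4}$ of a standard Gaussian.*

*Proof.* Put $u=z-\kappa n\bar y$ and $b=|U|e^{-A^2/4}$. We may assume $b<1$. With $\rho(t)=t-\mathrm{clip}(t)$,
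$$H(z)=\max_{\theta\in\Theta}\Big\{\langle\theta,u\rangle-\tfrac12|\theta|^2+\kappa\sum_i\rho(\langle\theta,y_i\rangle)\Big\}.$$

We first bound $H$ from above on the set $E=\{u:\langle u,y\rangle\le A\text{ for all }y\in U\}$, which has Gaussian measure at least $1-b$. For $u\in E$ and $\theta\in\Theta$, the vector $\xi=\theta-u$ satisfies the hypothesis of (2). Also $|\rho(\langle\theta,y_i\rangle)|\le(|\langle\xi,y_i\rangle|-3A)_+$. Since $\langle\theta,u\rangle-\frac12|\theta|^2=\frac12|u|^2-\frac12|\xi|^2$, we get $H(z)\le\frac12|u|^2$ on $E$.

Next we bound the normalizing constant. Given any $u$, choose $s\ge0$ and $u_1,\dots,u_s\in U$ to minimize
$$\tfrac12|u-\sigma|^2+\tfrac38A^2s,\qquad\text{where }\sigma=\tfrac A2(u_1+\dots+u_s).$$
Let $\theta=u-\sigma$. Adding a term does not lower the objective, so $\langle\theta,y\rangle\le A$ for all $y\in U$. Hence $\theta\in\Theta$, and nothing is clipped at $\theta$. Deleting a term does not lower the objective either, so $\frac A2\langle\theta,u_i\rangle\ge A^2/4$ for each $i$. Therefore
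$$H(z)\ge\tfrac12|\theta|^2+\langle\theta,\sigma\rangle\ge\tfrac12|u-\sigma|^2+sA^2/4.$$
Bounding $e^{-H}$ by the sum over all sequences $u_1,\dots,u_s$ gives
$$(2\pi)^{-k/2}\int e^{-H}\le\sum_{s\ge0}b^s=\frac1{1-b}.$$

So on $E$ the density of $u$ is at least $1-b$ times the Gaussian density. The distance is thus at most $1-(1-b)^2\le2b$. ∎

*Proof of Theorem 3.1.* The set $\Theta$ contains the ball of radius $A$, so $e^{-H}$ is integrable. One record changes $H$ by at most $8A\kappa=\varepsilon/2$. This proves privacy. When Lemma 3.2 applies, it gives $\tau=1/(\kappa n)=16A/N$.

In case (b) the left side of (2) is zero, and we take $A^2=4(\ell+\ln(4/\beta))$.

In case (a) let $L_0=\ln(8n/\beta)$ and $A^2=4L_0\max\{1,N/m\}$. Since $|U|\le4n$, it remains to prove (2). We show that, with probability $1-\beta$, all admissible $\xi$ and all $t>0$ satisfy
$$\#\{i:|\langle\xi,y_i\rangle|>2A+t\}\le\frac{24\,nL_0\,|\xi|^2}{m\,t^2}.\tag{3}$$

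Generate the samples by drawing $n+m$ vectors and making a uniformly random set of $m$ indices public. Call a set of indices *$s$-simple* if it consists of the vectors $y$ for which $|\langle\sigma,y\rangle|$ exceeds some threshold, where $\sigma$ is a signed sum of $s$ of the drawn vectors. For $s\ge1$ there are at most $(4n)^s(2n+1)\le e^{2sL_0}$ such sets. A fixed set of more than $6nsL_0/m$ indices avoids all public indices with probability at most $e^{-3sL_0}$. By a union bound, with probability $1-\beta$, every $s$-simple set without a public index has size at most $6nsL_0/m$.

Apply Claim 2.3 to $\xi$ with $\vartheta=t/2$, obtaining $\xi'$ with $s\le4|\xi|^2/t^2$ terms. The set where $|\langle\xi',y\rangle|>2A+t/2$ contains every index counted in (3), and it contains no public index. It is $s$-simple, and it is empty if $s=0$. This proves (3). With no public samples, (3) holds with $m=1$, because its left side vanishes for $t\ge|\xi|$.

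Integrating (3) over $t\ge A$ bounds the left side of (2) by $\frac{3NL_0}{2mA^2}|\xi|^2\le\frac12|\xi|^2$. ∎

## 4 A PAP Query-Release Algorithm for Every Class

Algorithm 2 handles a finite class. The general cases reduce to it.

> **Algorithm 2: PAP query release**
>
> **Input:** Private data $\vec x$; public data $\vec w$; a finite class $\mathcal H$; parameters $\varepsilon,\delta,\beta$.
>
> Let $J=\lfloor\log_2|\mathcal H|\rfloor+2$. Form $J$ private batches of size $\lfloor n/J\rfloor$ and $J$ public batches of size $\lfloor m/J\rfloor$. Set $Q=\mathcal H$. While $Q\ne\emptyset$, take a fresh batch of each kind and do the following.
>
> 1. Split $\phi_Q$ into a constant and pieces, as in Lemma 4.4.
> 2. For each piece and each $h\in Q$, privately compute a confidence interval for the mean of coordinate $h$ on the private batch.
> 3. For each $h$, add the constant and these intervals to get an interval $I_h$.
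> 4. Answer the $\lceil|Q|/2\rceil$ queries with the shortest $I_h$ by their midpoints, truncated to $[-1,1]$. Remove them from $Q$.

**Theorem 4.1** (Upper bound).

*(a) For finite $\mathcal H$, Algorithm 2 is an $(\varepsilon,\delta)$ PAP algorithm. With probability $1-\beta$, its error on every query is at most $\mathrm{polylog}(|\mathcal H|n/(\beta\delta))\cdot(\Lambda+n^{-1/2})$. In particular,*
$$\mathrm{opt}\le\mathrm{polylog}(|\mathcal H|n/\delta)\cdot(\Lambda+n^{-1/2}).$$

*(b) If $\mathcal H$ has VC-dimension $d$, then $\mathrm{opt}\le\mathrm{poly}(d,\log(n/\delta))\cdot(\Lambda+n^{-1/2}+1/m)$.*

*(c) For every $\mathcal H$, we have $\mathrm{opt}^{\rm avg}\le\mathrm{polylog}(n/\delta)\cdot(\Lambda+n^{-1/2})$.*

Until the proof of (b), $\mathcal H$ is finite, $L=\ln(8|\mathcal H|n/(\beta\delta))$, and $\tilde O$ hides powers of $L$. For $\ell\ge1$ define
$$N_\ell=N\sqrt{\omega+1/\ell},\qquad M_\ell=\max\{m,\ N_\ell/\sqrt\ell\}.$$
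The middle term of (1) is then $k/(N_\ell\sqrt\ell)$. On a domain of size $e^\ell$, we will be able to add Gaussian noise of scale $\tilde O(1/N_\ell)$, and to estimate counts as if we had about $M_\ell$ public samples.

**Claim 4.2.** *We have $\Lambda\ge1/(2n)$. If $1\le\ell\le\ln(e|\phi_{\mathcal H}(\mathcal X)|)$, then $\Lambda\max\{\sqrt m,\ N_\ell/\sqrt\ell\}\ge1/(2L)$.*

*Proof.* Let $p\ge1$ be the dual VC-dimension. Take $p$ queries and $2^p$ points that realize all their sign patterns. Then $v=1$, so
$$\Lambda\ge\min\Big\{\frac p{N\sqrt{1+2\omega p}},\ \frac1{\sqrt{2m}}\Big\}\ge\frac1{2n}.$$
Sauer's lemma gives $\ell\le2pL$. The quantity $N_\ell/\sqrt\ell=N\sqrt{1+\omega\ell}/\ell$ decreases in $\ell$, so it is at least $N\sqrt{1+2\omega p}/(2pL)$. The second statement follows whichever term attains the minimum. ∎

The next lemma says that a set whose convex hull has a small cover becomes narrow once a subspace is projected out.

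**Lemma 4.3.** *Let $k\ge\ell\ge1$ and $0<\eta\le1$. Let $Y=-Y$ be a set of at most $e^{2\ell}$ vectors of norm at most $R$ in a $q$-dimensional Euclidean space. Suppose that $K=\operatorname{conv}Y$ is covered by $e^k$ balls of radius $t=\eta^2R\sqrt{\ell/k}$. Then some subspace $W\subseteq\operatorname{span}Y$ satisfies*
$$\dim W\le Ck,\qquad \mathrm{gw}(P_{W^\perp}Y)\le C\eta\ln(eq)\,R\sqrt\ell.$$

*Proof.* Work in $\operatorname{span}Y$. Put $\rho=t/\eta$ and $s=\lceil k/(\eta^2\ell)\rceil$, so that $R/\sqrt s\le\rho$. For $u\in K$, let $\pi(u)$ be the center of a covering ball that contains $u$.

Fix $y\in K\cap\rho B$. Following Maurey, let $u$ be the average of $s$ i.i.d. points of $Y$ with mean $y$. Then
$$y=\mathbb E[u-\pi(u)]+\mathbb E[\pi(u)].$$
The first term lies in the convex hull of a fixed set of at most $e^{2\ell s}$ vectors of norm at most $t$. Since $\mathbb E|\pi(u)|\le3\rho$, the second term lies in $3\rho$ times the convex hull of $0$ and the normalized centers. Hence
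$$\mathrm{gw}(K\cap\rho B)\le t\sqrt{4\ell s}+6\rho\sqrt k\le9\rho\sqrt k.$$

Let $\|z\|=\max_{y\in K}\langle z,y\rangle$. The support function of $K\cap\rho B$ at $g$ is the minimum of $\|g_1\|+\rho|g_2|$ over decompositions $g=g_1+g_2$. Choose a measurable decomposition within a factor $2$ of this minimum. The first and second moments of a norm of $g$ are comparable, so
$$\mathbb E\|g_1\|^2\le C\rho^2k,\qquad\mathbb E|g_2|^2\le Ck.$$
Put $A_i=\mathbb E[g_ig^\top]$, so that $A_1+A_2=I$. Bessel's inequality gives $\|A_2\|_{HS}^2\le Ck$. Fact 2.2 gives
$$\mathrm{gw}(A_1^\top Y)=\mathbb E\|A_1g\|\le C\ln(eq)\,\rho\sqrt k.$$

Let $W$ be spanned by the eigenvectors of $A_1A_1^\top$ with eigenvalue below $1/4$. Every unit vector $y\in W$ has $|A_2^\top y|\ge1/2$, so $\dim W\le4\|A_2\|_{HS}^2$. Every $y$ satisfies $|P_{W^\perp}y|\le2|A_1^\top y|$. Sudakov–Fernique finishes the proof, because $\rho\sqrt k=\eta R\sqrt\ell$. ∎

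**Lemma 4.4** (Decomposition). *For each nonempty $Q\subseteq\mathcal H$, the map $\phi_Q$ is the sum of a constant vector and $O(L^2)$ pieces $f:\mathcal X\to\mathbb R^Q$. Each piece has a number $\ell\in[1,|\mathcal H|+1]$, takes at most $e^\ell$ values, and is of one of two kinds.*

- *Flat: its values lie in a subspace $W$ and have norm at most $R$, where $R\sqrt{\dim W}=\tilde O(\Lambda N_\ell)$.*
- *Small: $\max_x|f(x)|=\tilde O(\Lambda\sqrt{M_\ell})$, and the envelope $F_h=\max_x|f_h(x)|$ satisfies $|F|=\tilde O(\Lambda M_\ell)$.*

*Proof.* Write $\phi=\phi_Q$. Let $X\subseteq\mathcal X$ be a set on which $\phi$ is injective, and let $\ell=\ln(e|X|)$. We will find a subset $X'\subseteq X$ with $|X'|\le e^{\ell/4}$ and a map $\pi:X\to X'$ such that $\phi-\phi\circ\pi$ is a sum of $O(L)$ pieces on $X$.

This suffices. Start from a set of representatives for the values of $\phi$, and repeat the step. After $O(L)$ repetitions one point remains, and the differences telescope.

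*Parameters.* Let $\eta=cL^{-3/2}$ with $c$ small. Let $\alpha=\Gamma\Lambda$, where $\Gamma=CL^4$ is large enough that $\Gamma\ge4L$ and $\Gamma':=c_1\eta^2\Gamma/2\ge2C_1L$. Put $R_s=2^{1-s}$, and let $s^*$ be the first $s\ge0$ with $R_s\le\alpha\sqrt{M_\ell}$. By Claim 4.2, $s^*\le2L$.

*Halving the radius.* We construct increasing subspaces $V_s$ and successively finer partitions $\mathcal P_s$ of $X$. The invariant is that each cell of $\mathcal P_s$ has diameter at most $R_s$ under $P_{V_s^\perp}\phi$. Begin with $V_0=\{0\}$ and a single cell.

For $s<s^*$, set
$$k=(\alpha N_\ell/R_s)^2,\qquad t=\eta^2R_s\sqrt{\ell/k},\qquad\gamma=c_1t/2.$$
Since $\alpha\sqrt m<R_s\le2$, Claim 4.2 gives $\alpha N_\ell\ge2\sqrt\ell$. Thus $k\ge\ell$ and $t<1$. Since $R_s^2>\alpha^2N_\ell/\sqrt\ell$, we have $t>\eta^2\alpha$. Thus $\gamma>\Lambda$ and $t\ge1/(2n)$.

Suppose that a projection of $K_{Q,X}$ onto $j$ coordinates contains a cube of side $2\gamma$. Those $j$ queries and the set $X$ have $v\ge\gamma>\Lambda$. By (1) and $\alpha^2m<R_s^2$,
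$$j\le\max\Big\{\frac{\Lambda N_\ell\sqrt\ell}{\gamma},\ \frac{\Lambda^2m\ell}{\gamma^2}\Big\}\le\max\Big\{\frac k{\Gamma'},\ \frac k{\Gamma'^2}\Big\}\le\frac k{2C_1L}.$$
By Fact 2.1, $K_{Q,X}$ is covered by $e^{k/2}$ balls of radius $t/2$. So $K_{Q,X}-K_{Q,X}$ is covered by $e^k$ balls of radius $t$.

Lemma 4.3 therefore applies to
$$Y=\{P_{V_s^\perp}(\phi(x)-\phi(x')):x,x'\text{ lie in the same cell of }\mathcal P_s\}.$$
It gives a subspace $W_s\perp V_s$ with $R_s\sqrt{\dim W_s}\le C\alpha N_\ell$. Set $V_{s+1}=V_s\oplus W_s$. Under $P_{V_{s+1}^\perp}\phi$, each cell is a translate of a subset of $P_{W_s^\perp}Y$. By Sudakov's inequality it splits into at most $\exp(C\eta^2L^2\ell)$ parts of diameter at most $R_{s+1}$. These parts form $\mathcal P_{s+1}$. By the choice of $\eta$, the last partition has at most $e^{\ell/8}$ cells.

*Controlling the envelope.* Fix $s<s^*$. Let $b_h\in W_s$ satisfy $\langle b_h,y\rangle=y_h$ for all $y\in W_s$. Expanding in an orthonormal basis of $W_s$ gives
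$$\frac1{|Q|}\sum_h|b_h|^2=\dim W_s.\tag{4}$$
Fix a point $x_0$ in each cell of $\mathcal P_s$. For each $x$ in that cell, apply Claim 2.3 to $P_{W_s}(\phi(x)-\phi(x_0))$, using the normalized nonzero vectors $b_h$ and $\vartheta=4LR_s/\sqrt\ell$. There are at most $(2|Q|+1)^{\ell/(16L^2)}\le e^{\ell/(16L)}$ possible results.

Refine $\mathcal P_{s^*}$ by these results for all $s$. This leaves at most $e^{\ell/4}$ cells. Let $X'$ contain one point of each cell, and let $\pi$ send each cell to its point.

*The pieces.* Put $\Delta=\phi-\phi\circ\pi$. Each map $P_{W_s}\Delta$ has norm at most $R_s$, so it is flat. Its coordinate $h$ is bounded by $2\vartheta|b_h|$. By (4), its envelope has norm at most $CL\alpha N_\ell/\sqrt\ell\le CL\alpha M_\ell$.

The remainder $P_{V_{s^*}^\perp}\Delta$ has norm at most $\alpha\sqrt{M_\ell}$. It equals $\Delta$ minus the flat pieces, so its envelope has norm at most $2+CL^2\alpha M_\ell$. Claim 4.2 gives $\alpha M_\ell\ge2$, so the remainder is small. ∎

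Small pieces will be estimated through their level sets.

**Lemma 4.5** (Counts). *Let $\mathcal F$ be a family of subsets of a domain $Y$ with $|Y|\le e^\ell$, and let $c(S)$ be the fraction of private records in $S$. There are PAP algorithms that, with probability $1-\beta$, return values $\hat c(S)$ with*
$$\big|\sqrt{\hat c(S)}-\sqrt{c(S)}\big|\le\sqrt a\qquad\text{for all }S\in\mathcal F.$$
*Up to a factor $\mathrm{polylog}(n\ell|\mathcal F|/(\varepsilon\beta\delta))$, one can take (i) $a=1/\max\{m,1\}$; (ii) $a=\sqrt\ell/N$, if $\delta>0$; or (iii) $a=\ell/N$.*

*Proof.* (i) Return the public frequencies, or $0$ if $m=0$. Relative entropy dominates squared Hellinger distance. So by Chernoff's bound, a frequency $c'$ over $m$ samples with mean $\mu$ satisfies $\Pr[|\sqrt{c'}-\sqrt\mu|\ge u]\le2e^{-mu^2}$. Apply this to both samples and take a union bound.

For the other parts let $Z=\{2^{-i}:2\le i\le2+\log_2n\}$. It is enough to find $\hat c\in[0,1]$ such that, for some $a_0\ge1/n$ and with $c^+=\max\{c,\hat c\}$,
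$$|c-\hat c|\le2\zeta c^++a_0/\zeta\qquad\text{for all }\zeta\in Z.\tag{5}$$
Indeed, (5) implies $|\sqrt c-\sqrt{\hat c}|\le4\sqrt{a_0}$. This is immediate if $c^+\le16a_0$. Otherwise take the largest $\zeta\in Z$ with $\zeta\le\sqrt{a_0/c^+}$, and divide (5) by $\sqrt{c^+}$.

(ii) Run Lemma 2.5 once for each $\zeta\in Z$, dividing $\varepsilon$, $\delta$ and $\beta$ evenly. For each $S$, return any value in $[0,1]$ that is consistent with all the guarantees. The true value is consistent, so (5) follows.

(iii) Let $R=\ell+\ln n$. An *operation* takes a function $\theta:Y\to[-R,1]$, adds $\pm\zeta\mathbf 1_S$ for some $S\in\mathcal F$ and $\zeta\in Z$, and truncates to $[-R,1]$. Let $O$ be the set of operations. A *program* $P$ is a finite sequence of operations, and $\theta_P$ is its result when started from $0$. Define
$$\mathrm{sc}(\theta)=\frac1n\sum_i\theta(x_i)-\sum_{y\in Y}e^{\theta(y)},\qquad B_0=\frac N{2R+2}.$$
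Draw $P$ with probability proportional to $(2|O|)^{-|P|}\exp(B_0\,\mathrm{sc}(\theta_P))$. The weights are summable, and the draw is $(\varepsilon,0)$-private. Return $\hat c(S)=\min\{1,\sum_{y\in S}e^{\theta_P(y)}\}$.

Call $P$ *bad* if some operation raises its score by more than $a_1=\ln(2|O|/\beta)/B_0$. Appending such an operation is an injection on bad programs, and it multiplies the weight by at least $1/\beta$. So $P$ is bad with probability at most $\beta$.

Suppose $P$ is not bad. If $\hat c(S)<1$, adding $\zeta\mathbf 1_S$ causes no truncation. Hence $\zeta c-(e^\zeta-1)\hat c\le a_1$, which gives $c-\hat c\le\zeta\hat c+a_1/\zeta$. This bound is trivial if $\hat c(S)=1$.

Subtracting $\zeta\mathbf 1_S$ raises the score by at least $-\zeta c+(1-e^{-\zeta})\hat c-|Y|e^{-R}$. Hence $\hat c-c\le\zeta\hat c+(a_1+1/n)/\zeta$. So (5) holds with $a_0=a_1+1/n$. ∎

*Proof of Theorem 4.1.* (a) We may assume $n\ge2J$, since otherwise the bound is trivial. There are at most $J$ rounds and $O(L^3)$ pieces in all. Divide $\varepsilon$, $\delta$ and the failure probability evenly among the pieces. Privacy follows by composition. This division and the batching cost only powers of $L$. Each round's batches are independent of its set $Q$, and hence of its pieces.

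We now specify Step 2 so that, for each piece, the intervals have average length $\tilde O(\Lambda)$ over $h\in Q$.

*Flat pieces.* Release the mean of $f/R$, in the space $W$, with Gaussian noise of scale $\tau=\tilde O(1/N_\ell)$. For $\delta>0$ the usual Gaussian mechanism does this. For $\delta=0$, Theorem 3.1 offers the scales $\tilde O(1/(N\sqrt\omega))$ and $\tilde O(\sqrt\ell/N)$, and the smaller one suffices. The noise in coordinate $h$ has the known standard deviation $R\tau|b_h|$. By (4), Gaussian confidence intervals have average length $\tilde O(R\tau\sqrt{\dim W})=\tilde O(\Lambda)$.

*Small pieces.* Coordinates with $F_h=0$ need no estimate. For the others, apply Lemma 4.5 on the domain $f(\mathcal X)$ to the sets
$$S^\pm_{h,i}=\{\pm f_h\ge iF_h/n\},\qquad i=1,\dots,n.$$
The best available option has $a=\tilde O(1/M_\ell)$. For $\delta>0$ this holds because $M_\ell\le\sqrt2\max\{m,N/\sqrt\ell\}$. For $\delta=0$ it holds because
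$$N_\ell/\sqrt\ell\le N/\ell+\sqrt{Nm/\ell}\le2\max\{m,N/\ell\}.$$

For each count $c$, the interval $\{c'\ge0:|\sqrt{c'}-\sqrt{\hat c}|\le\sqrt a\}$ contains $c$ and has length at most $4\sqrt{ac}+4a$. Let $\sigma_h^2$ be the mean of $f_h^2$ on the private batch. Markov's inequality gives $c(S^\pm_{h,i})\le(n\sigma_h/(iF_h))^2$. Moreover, $f_h$ is everywhere within $F_h/n$ of
$$\frac{F_h}n\sum_i\big(\mathbf 1_{S^+_{h,i}}-\mathbf 1_{S^-_{h,i}}\big).$$
Adding the intervals therefore gives an interval for the mean of $f_h$, of length at most
$$8\sqrt a\,\sigma_h\ln(en)+(8a+2/n)F_h.$$
The average of $\sigma_h^2$ over $h$ is at most $\max_x|f(x)|^2$. By Lemma 4.4 and $M_\ell\le2n$, the average length is $\tilde O(\Lambda)$.

*Conclusion.* Each $I_h$ contains the mean of $h$ on the private batch, and these intervals have average length $\tilde O(\Lambda)$. The selected intervals have at most twice the average length. By Hoeffding's inequality, all batch means are within $\tilde O(n^{-1/2})$ of the true means. This proves the error bound. Taking $\beta=1/(2n)$ gives the bound on $\mathrm{opt}$.

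(b) The case $m=1$ is trivial. Otherwise use half of the public sample to build $\tilde{\mathcal H}$ as in Lemma 2.4. Run (a) on $\tilde{\mathcal H}$ with the other half, and answer each query by its representative. Passing to a subclass does not increase $\Lambda$, and halving $m$ changes it by at most a constant factor.

(c) Fix $\nu$, and let $p$ be the dual VC-dimension. If $p\ge3n^2$, take $3n^2$ queries with all sign patterns realized. Then (1) gives $\Lambda\ge1/\sqrt{2m}$, and the public empirical means suffice.

Otherwise draw $q$ queries from $\nu$. The functions $h\mapsto\mathbf D(h)$ form the convex hull of the dual class, so their Rademacher complexity is $O(\sqrt{p/q})$. By symmetrization and contraction, there is a multiset $Q$ of $q=O(n^4)$ queries with
$$\mathbb E_{h\sim\nu}(\mathbf D(h)-\mathbf D'(h))^2\le\max_{h\in Q}(\mathbf D(h)-\mathbf D'(h))^2+1/n\qquad\text{for all }\mathbf D,\mathbf D'.$$
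Run (a) on $Q$. Find a distribution $\mathbf D'$ whose answers on $Q$ are closest to the output in the maximum norm, and answer every query by $\mathbf D'$. This at most doubles the error on $Q$, and the display transfers the bound to $\nu$. ∎

## 5 A Lower Bound for Every Class

**Theorem 5.1** (Lower bound). *For every class, $\mathrm{opt}\ge\mathrm{opt}^{\rm avg}\ge c\,(\Lambda+n^{-1/2})$.*

Fix $Q$ and $T$ with $v>0$, and give $\mathbb R^Q$ the standard Euclidean norm. Then $K=K_{Q,T}$ has $\mathrm{vr}(K)\ge c\,v\sqrt k$. We first find a round part of $K$, and then build a hard family of distributions on it.

**Lemma 5.2.** *There are an orthogonal projection $P$ of rank $j\ge1$, a number $t\ge\frac kj\,\mathrm{vr}(K)$, and a point $o$ such that $\mathrm{gw}(PK\cap(o+tB))\ge t\sqrt j/4$.*

*Proof.* Choose $P$ to maximize $j\cdot\mathrm{vr}(PK)$, and put $t=\mathrm{vr}(PK)$. Every rank-$i$ projection of $PK$ has volume radius at most $tj/i$. Since $(j/i)^i\le e^{j/e}$, the Steiner–Kubota formula gives $\mathrm{vr}(PK+tB)\le2e^{1/e}t\le3t$.

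The function $o\mapsto\operatorname{vol}(PK\cap(o+tB))$ is supported on $PK+tB$, and its integral is $\operatorname{vol}(PK)\operatorname{vol}(tB)$. So for some $o$ the intersection has volume radius at least $t/3$. Apply Urysohn's inequality. ∎

Put $\phi(x)=P\phi_Q(x)-o\in\mathbb R^j$ and $\tau=8t/\sqrt j$. Let $\mathbf U$ be the uniform distribution on $T$.

**Lemma 5.3.** *There is a smooth family $(\mathbf D_z)_{z\in\mathbb R^j}$ of fully supported distributions on $T$ with the following properties. Write $\mu(z)=\mathbb E_{\mathbf D_z}\phi$ and $s_z(x)=\nabla_z\ln\mathbf D_z(x)$.*

*(i) The scores are uniformly bounded, and $\mathbb E_{\mathbf D_z}[s_zs_z^\top]\preceq(\ell/t^2)I$.*

*(ii) The map $\mu$ is $1$-Lipschitz, and $\mathrm{KL}(\mathbf D_z\|\mathbf D_{z'})\le(\ell/t^2)|z-z'|^2$.*

*(iii) For $z\sim\mathcal N(0,\tau^2I)$, we have $\mathbb E\operatorname{div}\mu(z)\ge j/64$.*

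*Proof.* Let $\lambda=t^2/(4\ell)$ and $\psi(\theta)=\ln\mathbb E_{\mathbf U}e^{\langle\theta,\phi\rangle}$. By strong convexity, the equation
$$\nabla\psi(\theta)+\lambda\theta=z$$
has a unique solution $\theta(z)$, which is smooth in $z$. Let $\mathbf D_z(x)\propto e^{\langle\theta(z),\phi(x)\rangle}$, and let $\Sigma$ be the covariance of $\phi$ under $\mathbf D_z$. Differentiating gives
$$s_z(x)=(\Sigma+\lambda I)^{-1}(\phi(x)-\mu(z)),\qquad\nabla\mu=\Sigma(\Sigma+\lambda I)^{-1}.$$
The covariance of the score is $\Sigma(\Sigma+\lambda I)^{-2}\preceq I/(4\lambda)$. This proves (i) and the Lipschitz bound.

The sum of the two divergences between $\mathbf D_z$ and $\mathbf D_{z'}$ is $\langle\theta-\theta',\mu-\mu'\rangle$. It is at most $|z-z'|^2/(4\lambda)$, because $z-z'=(\mu-\mu')+\lambda(\theta-\theta')$. This proves (ii).

The distribution $\mathbf D_z$ satisfies the first-order condition for minimizing the convex function
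$$\mathbf D\mapsto\tfrac12|z-\mathbb E_{\mathbf D}\phi|^2+\lambda\,\mathrm{KL}(\mathbf D\|\mathbf U).$$
The divergence lies in $[0,\ell]$. So every $y\in(PK-o)\cap tB$ satisfies $\frac12|z-\mu(z)|^2\le\frac12|z-y|^2+t^2/4$, and hence $\langle z,\mu(z)\rangle\ge\langle z,y\rangle-t^2$. Maximize over $y$ and use Lemma 5.2:
$$\mathbb E\langle z,\mu(z)\rangle\ge\tau t\sqrt j/4-t^2=t^2.$$
Gaussian integration by parts gives $\mathbb E\operatorname{div}\mu\ge t^2/\tau^2=j/64$. ∎

*Proof of Theorem 5.1.* A nonconstant query is a coin of unknown bias that is seen at most $2n$ times. This gives the term $n^{-1/2}$.

Now let $\nu$ be uniform on $Q$, and suppose that a PAP algorithm has root-mean-square average error at most $\alpha$ on every distribution. Projecting its output gives an estimate of $\mathbb E_{\mathbf D}\phi$ with root-mean-square error at most $\rho=\alpha\sqrt k$.

**Step 1: tracing.** Draw $z\sim\mathcal N(0,\tau^2I)$, and draw all samples from $\mathbf D_z$. Let $\hat\mu$ be the estimate, $e=\hat\mu-\mu(z)$, and $f(z)=\mathbb E[\hat\mu\mid z]$. Integration by parts and Lemma 5.3(iii) give
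$$\mathbb E\operatorname{div}f\ge\frac j{64}-\frac{\rho\sqrt j}\tau=\frac j{64}-\frac{\rho j}{8t}.$$
For fixed $z$, differentiate the product measure. Since scores have mean zero,
$$\operatorname{div}f(z)=\sum_{i=1}^n\mathbb E\langle e,s_z(x_i)\rangle+\mathbb E\Big\langle e,\sum_{i=1}^ms_z(w_i)\Big\rangle.$$
By Cauchy–Schwarz and Lemma 5.3(i), the public term is at most $\rho\sqrt{mj\ell}/t$.

For a private index $i$, let $r_x$ be the density of the law of $e$ given $x_i=x$, with respect to the law of $e$. Put
$$b_x=(r_x-\exp(\varepsilon))_++(\exp(-\varepsilon)-r_x)_+.$$
Then $|r_x-1|\le2\varepsilon+b_x$ and $b_x\le r_x+1$. Privacy gives $\mathbb E_e\,b_x\le2\delta$ for each $x$. Taking $x\sim\mathbf D_z$ independent of $e$,
$$\begin{aligned}
\mathbb E\langle e,s_z(x_i)\rangle&=\mathbb E\big[(r_x-1)\langle e,s_z(x)\rangle\big]\\
&\le2\varepsilon\,\mathbb E|\langle e,s_z(x)\rangle|+\big(\mathbb E\,b_x|e|^2\big)^{1/2}\big(\mathbb E\,b_x|s_z(x)|^2\big)^{1/2}\\
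&\le\frac{\rho\sqrt\ell}t\big(2\varepsilon+2\sqrt{\delta j}\big).
\end{aligned}$$
Since $n\sqrt\delta\le1\le\sqrt m$, these bounds combine to give $j/64\le(\rho/t)\,(j/8+2N\sqrt\ell+3\sqrt{mj\ell})$. Thus
$$\rho\ge c\,t\min\Big\{1,\ \frac j{N\sqrt\ell},\ \sqrt{\frac j{m\ell}}\Big\}.\tag{6}$$

**Step 2: pure privacy.** Suppose $\delta=0$, and let $a,b\in(0,1]$. Write $z=z_0+b\tau g$, where $z_0\sim\mathcal N(0,(1-b^2)\tau^2I)$ is independent of $g$. Draw all samples from $(1-a)\mathbf U+a\mathbf D_z$. An affine rescaling of the output is an estimate $\hat\mu$ of $\mu(z)$ with root-mean-square error at most $\rho/a$.

Given $z_0$, compare with a reference experiment in which the public sample comes from $(1-a)\mathbf U+a\mathbf D_{z_0}$ and the private sample comes from $\mathbf U$. By convexity and Lemma 5.3(ii), the expected divergence between the two public samples is at most $64\,mab^2\ell$.

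The real private sample arises from the reference one by replacing each record independently with probability $a$. By group privacy, for each fixed public sample, the likelihood ratio of the outputs is at most $(1-a+ae^\varepsilon)^n\le e^{2aN}$. So the mutual information between $g$ and $\hat\mu$, given $z_0$, is at most
$$I_0=64\,mab^2\ell+2aN.$$

The squared norm of the mean of a distribution is at most twice its divergence from the standard Gaussian. Hence $\mathbb E\big|\mathbb E[g\mid z_0,\hat\mu]\big|^2\le2I_0$. Also $\mathbb E|\mu(z)-\mu(z_0)|^2\le(8bt)^2$. Integration by parts in $g$ now gives
$$\begin{aligned}
\frac{bt\sqrt j}8&\le\mathbb E\langle g,\mu(z)-\mu(z_0)\rangle\\
&=\mathbb E\langle g,\mu(z)-\hat\mu\rangle+\mathbb E\langle g,\hat\mu-\mu(z_0)\rangle\\
&\le\frac{\rho\sqrt j}a+\sqrt{2I_0}\,\Big(\frac\rho a+8bt\Big).
\end{aligned}$$
Choose $a=\min\{1,cj/N\}$ and $b=\min\{1,\sqrt{cj/(ma\ell)}\}$, with $c$ small enough that $\sqrt{2I_0}\le\sqrt j/128$. Then $\rho\ge abt/32$, so
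$$\rho\ge c'\,t\min\Big\{1,\ \frac jN,\ \frac j{\sqrt{Nm\ell}},\ \sqrt{\frac j{m\ell}}\Big\}.\tag{7}$$

**Step 3: conclusion.** Each entry of the minima in (6) and (7) is at least $j/k$ times the same entry with $k$ in place of $j$. Also $tj/k\ge c\,v\sqrt k$. So both bounds hold with $(\alpha,v,k)$ in place of $(\rho,t,j)$.

If $\omega=1$, then (6) gives the term of (1) for $(Q,T)$. Otherwise $\delta=0$ and $N\sqrt{1+\omega\ell}=\sqrt{N^2+Nm\ell}$, so (7) gives it. Take the supremum over $(Q,T)$. ∎

A packing argument accounts for the last term of Theorem 4.1(b).

**Proposition 5.4.** *If $\mathcal H$ is infinite and $\delta=0$, then $\mathrm{opt}\ge1/(12m)$.*

*Proof.* There are points $x_0,x_1,\dots$ such that any two are separated by some query. Let $a=1/(4m)$, and let $\mathbf D_i$ put mass $a$ on $x_i$ and the rest on $x_0$. The events $E_i=\{\sup_h|G(h)-\mathbf D_i(h)|<a\}$, for $i\ge1$, are disjoint.

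Suppose the root-mean-square error is at most $a/3$. Under $\mathbf D_i$, with probability at least $8/9-1/4>1/2$, the event $E_i$ occurs and every public record is $x_0$. By group privacy, each $E_i$ then has probability at least $e^{-N}/2$ when all $n+m$ records are $x_0$. This is impossible for infinitely many disjoint events. ∎

## 6 When Public Data Helps

We now read off some consequences of (1). Tildes hide the factors of Theorem 4.1.

**Corollary 6.1.** *Let $\mathcal H$ be finite, and let $\ell_*=\ln(e|\phi_{\mathcal H}(\mathcal X)|)=O(p\log(2|\mathcal H|))$.*

*(a) Suppose that $\delta>0$ and $m\le N/\sqrt{\ell_*}$, or that $\delta=0$ and $m\le N/\ell_*$. Then an algorithm that ignores the public sample has error $\tilde O(\mathrm{opt})$.*

*(b) The optimal error under pure privacy is at most $\tilde O(\sqrt{1+N/m})$ times the optimal error under approximate privacy.*

*Proof.* (a) Removing points of $T$ that no query distinguishes lets us restrict (1) to $\ell\le\ell_*$. Then $m\ell\le N\sqrt{1+\omega\ell}$, so the third entry of the minimum is at least the square root of the second and can be dropped. For $\delta=0$ we also have $\omega\ell\le1$. Thus $\Lambda$ is within a factor $\sqrt2$ of its value at $m=1$. At $m=1$, Algorithm 2 reads no public data.

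(b) Use $\sqrt{1+\omega\ell}\ge\sqrt\omega\sqrt{1+\ell}$ in (1). ∎

**Corollary 6.2** (Decision stumps). *For the queries $x\mapsto x_i$ on $\{\pm1\}^p$, we have $\mathrm{opt}=\tilde\Theta(n^{-1/2}+\alpha^*)$, where*
$$\alpha^*=\min\Big\{\frac{\sqrt p}N,\ \frac1{\sqrt m}\Big\}\ \text{ if }\delta>0,\qquad
\alpha^*=\min\Big\{\frac pN,\ \sqrt{\frac p{N\min\{N,m\}}},\ \frac1{\sqrt m}\Big\}\ \text{ if }\delta=0.$$

*Proof.* For the lower bound, take all queries and all points in (1), so that $v=1$, $k=p$ and $\ell\le2p$. The upper bounds come from the public mean, the Gaussian and Laplace mechanisms, and Theorem 3.1(a) applied to $x/\sqrt p$. ∎

The case $\delta>0$ is the dichotomy of [BCM+20]. Under pure privacy the dichotomy fails. For $N/p\le m\le N$ and $p\le N$, the term $\alpha^*$ depends on the *product* of the two sample sizes.

Under approximate privacy, gains appear for classes with several scales. Fix $r\ge2$. Let a record consist of a location in $\mathbb R^r$ and $p$ binary attributes. A query specifies a halfspace and an attribute. It equals $+1$ when the location lies in the halfspace and the attribute is $+1$.

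**Corollary 6.3** (Attributes within halfspaces). *For this class, if $\delta>0$ and $N/\sqrt p\le m\le N^2/p$, then*
$$\mathrm{opt}=\tilde\Theta\left(\frac1{\sqrt n}+\frac1{\sqrt m}\Big(\frac{pm}{N^2}\Big)^{1/(2r)}\right),$$
*with constants depending on $r$.*

*Proof.* The VC-dimension is $O(\log(2p))$, and the second term is at least $\max\{1/m,1/N\}$. So it suffices to show that this term is $\tilde\Theta(\Lambda)$.

*Lower bound.* Let $\kappa=\lfloor N^2/(pm)\rfloor$. Some $\kappa$ points in $\mathbb R^r$ have halfspace discrepancy $\Omega(\kappa^{1/2-1/(2r)})$ [Ale90]. Up to logarithmic factors, discrepancy is at most the maximum of $|\det A|^{1/j}$ over $j\times j$ submatrices $A$ of the incidence matrix [Mat13]. So there are $j\le\kappa$ points and $j$ halfspaces with $|\det A|^{1/j}=\tilde\Omega(\kappa^{1/2-1/(2r)})$.

Let $T$ pair these points with all attribute vectors, and let $Q$ pair these halfspaces with all attributes. Take the location to be uniform, and let the conditional probability of each attribute vary freely. This shows that $K_{Q,T}$ contains a translate of $(\frac2jA[0,1]^j)^p$. Thus $v\ge|\det A|^{1/j}/j$, $k=pj$ and $\ell=\tilde O(p)$. The minimum in (1) is $\tilde\Omega(j\sqrt p/N)$, which gives the bound.

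*Upper bound.* Fix $Q$ and $T$. Let $k_0=k/\ln(ek)$ and $\rho=C_r(p/k_0)^{1/(2r)}$. Suppose $k_0\ge p$. By the packing lemma [Mat99, Ch. 5], $\mathbb R^r$ splits into at most $k_0/p$ cells such that two points of one cell are separated by an $O((p/k_0)^{1/r})$ fraction of the $k$ halfspaces. Move each location to a fixed point of its cell. This moves $\phi_Q(x)$ by at most $\rho$, into an affine subspace of dimension at most $k_0$. If $k_0<p$, the same holds with a single point as the subspace.

The part of $K_{Q,T}$ in that subspace is covered by $e^{O(k)}$ balls of radius $1/k$. By Maurey's sampling argument, the convex hull of the displacements is covered by $e^k$ balls of radius $2\rho\sqrt{\ell/k}$. Comparing volumes gives $v=O(1/k+\rho\sqrt{\ell/k})$. The term of (1) is therefore
$$O\Big(\frac1N+\rho\min\Big\{\frac{\sqrt k}N,\ \frac1{\sqrt m}\Big\}\Big).$$
Up to logarithmic factors this is largest at $k=N^2/m$, where it has the stated value. ∎

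The error cannot decrease when public samples are removed. So the value at $m=N/\sqrt p$ is also a lower bound for private data alone. Taking $r=2$, $\varepsilon=1$, $p=n$ and $m=n^{3/4}$ gives the second row of the table in Section 1.1.
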